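\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\Sym}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathbf i}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{PhaseLift by Hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase retrieval in $\RR^d$ takes $2d-1$ vectors, but it can sometimes be done with $2d-2$ hyperplanes. We show that this saving is always lost when the signal is reconstructed by trace minimization (PhaseLift): for $d\ge3$, the least number of hyperplanes from which PhaseLift recovers every signal is exactly $2d-1$. We then show that $2d-1$ suitable subspaces of any prescribed dimensions suffice. If the trace is dropped and positivity alone has to determine the signal, then exactly $2d$ vectors are needed, while in even dimensions exactly $2d-1$ hyperplanes are needed. Finally, we give six planes in $\RR^4$ from which PhaseLift recovers every signal, so the lower bound for hyperplanes does not extend to all subspaces.
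\end{abstract}

\maketitle

\section{Introduction}

Many detectors record the intensity of a signal and not its phase. Two questions then arise: whether the intensities determine the signal, and whether it can be computed from them. The first was posed for frames by Balan, Casazza and Edidin \cite{BCE}, who found that the least number of vectors needed in $\RR^d$ is $2d-1$. A standard approach to the second is the \textit{PhaseLift} program of Cand\`es, Strohmer and Voroninski \cite{CSV}, which minimizes the trace over all positive semidefinite matrices consistent with the data. With high probability it recovers every signal from $Cd$ random vectors, for a large enough constant $C$ \cite{CL}, and with enough measurements the trace can be dropped \cite{CL,DH}. Kech \cite{K}, building on \cite{Chen}, gave $5d-6$ explicit vectors in $\mathbb C^d$ for which recovery always succeeds. On real signals his measurements reduce to $3d-3$ measurements of rank at most two.

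In \textit{phase retrieval by projections} the data are the norms of the projections of the signal onto subspaces. Here $2d-1$ subspaces of any prescribed dimensions can determine the signal \cite{CCPW,ED}, and Bachoc and Ehler \cite{BE} proved recovery by semidefinite programming from $O(d)$ random subspaces. Subspaces can be more economical than vectors. Xu \cite{XU} found six planes which do phase retrieval in $\RR^4$. Botelho-Andrade, Casazza, Cheng, Haas, Tran, Tremain and Xu \cite{Hyp} proved that at least $2d-2$ hyperplanes are needed in $\RR^d$, and they found six which work in $\RR^4$. In every even dimension $d\ge4$ there are $2d-2$ quadratic forms which do phase retrieval \cite{WX}, and they can be taken positive definite \cite{F}. All these small families are known to determine the signal, but the results cited provide no way to compute it.

In this paper we ask whether the measurement saved by hyperplanes in \cite{Hyp} can still be saved when the signal has to be found by PhaseLift. We will see that it never can, even if the norm of the signal is known. We then give explicit families of $2d-1$ hyperplanes for which PhaseLift always succeeds, so this is the exact number for every $d\ge3$. More generally, the theorem of \cite{CCPW} on $2d-1$ subspaces of prescribed dimensions holds for PhaseLift with no additional subspace. The advantage of hyperplanes returns when the trace is dropped. In that case the least number of vectors is $2d$ for all $d\ge3$, while the least number of hyperplanes is $2d-1$ for even $d$ and $2d$ for $d=2^k+1$. For the other odd $d$ we determine this last number only to within one. We end with six planes in $\RR^4$ for which PhaseLift always succeeds.

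\section{Preliminaries}

This section collects the definitions and the earlier results that we refer to. Throughout, $d\ge3$. We write $\Sym$ for the space of real symmetric $d\times d$ matrices, with inner product $\Tr(AB)$, and $X\succeq0$ means that $X\in\Sym$ is positive semidefinite.

\begin{definition}
A family $\cA=\{A_i\}_{i=1}^n\subset\Sym$ does {\bf phase retrieval} if the equalities $\langle A_ix,x\rangle=\langle A_iy,y\rangle$, $1\le i\le n$, force $x=\pm y$.
\end{definition}

We apply all such terms to subspaces through their orthogonal projections, and to vectors $\Phi=\{\phi_i\}_{i=1}^n$ through the matrices $\phi_i\phi_i^T$. The family of hyperplanes $\{\phi_i^\perp\}_{i=1}^n$ is denoted by $\Phi^\perp$.

\begin{definition}
A family $\Phi$ of at least $d$ vectors in $\RR^d$ is {\bf full spark} if any $d$ of them form a basis. It is {\bf scalable} if the identity $I$ is a nonnegative combination of the matrices $\phi_i\phi_i^T$.
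\end{definition}

Our starting point is the following.

\begin{theorem}[\cite{Hyp}]\label{T:hyp}
A scalable frame $\Phi$ and its hyperplanes $\Phi^\perp$ either both do phase retrieval or both fail it. Fewer than $2d-2$ hyperplanes never do phase retrieval in $\RR^d$, and this bound is attained when $d=4$.
\end{theorem}

The next result is needed only for the case $d=2^k+1$ of Corollary \ref{C:strict}.

\begin{theorem}[{\cite[Theorem 5.1]{WX}}]\label{T:WX}
If $d=2^k+1$ with $k\ge1$, then a family in $\Sym$ which does phase retrieval has at least $2d-1$ members.
\end{theorem}

There are two versions of recovery by PhaseLift.

\begin{definition}
For $\cA=\{A_i\}_{i=1}^n\subset\Sym$ and $x\in\RR^d$, let
\[
F(x)=\{X\succeq0:\ \Tr(A_iX)=\langle A_ix,x\rangle\mbox{ for }1\le i\le n\}.
\]
\begin{enumerate}
\item $\cA$ does {\bf PhaseLift retrieval} if, for every $x$, the matrix $xx^T$ is the unique minimizer of the trace on $F(x)$.
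\item $\cA$ is {\bf strictly complete} if $F(x)=\{xx^T\}$ for every $x$.
\end{enumerate}
\end{definition}

The second term comes from quantum tomography \cite{BDK}. Clearly (2) implies (1), and (1) implies phase retrieval. Theorem \ref{T:hyp} suggests:

\begin{prob}\label{P:main}
How many hyperplanes does PhaseLift retrieval in $\RR^d$ require? Can $2d-2$ ever be enough?
\end{prob}

\begin{notation}
We put $x\odot y=\frac12(xy^T+yx^T)$, which is nonzero when $x$ and $y$ are. We also put
\begin{align*}
\ker\cA&=\{Q\in\Sym:\Tr(A_iQ)=0\mbox{ for all }i\},\\
\cN&=\{Q\in\Sym:Q\mbox{ has at most one negative eigenvalue}\},
\end{align*}
where eigenvalues are counted with multiplicity.
\end{notation}

A matrix lies in $\cN$ exactly when its quadratic form is nonnegative on some hyperplane. The set $\cN$ is a closed cone. It is preserved by congruence and by the addition of positive semidefinite matrices. Part (2) of the next proposition is known; see \cite{Chen} and \cite[Proposition II.2]{K}.

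\begin{proposition}\label{P:kernel}
Let $\cA$ be a finite family in $\Sym$.
\begin{enumerate}
\item $\cA$ does PhaseLift retrieval if and only if $\Tr Q>0$ for every nonzero $Q\in\cN\cap\ker\cA$.
\item $\cA$ is strictly complete if and only if $\cN\cap\ker\cA=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $X\succeq0$, then $X-xx^T$ is nonnegative on $x^\perp$ and so lies in $\cN$. By the spectral theorem every element of $\cN$ has this form. Hence
\[
\cN\cap\ker\cA=\{X-xx^T:x\in\RR^d,\ X\in F(x)\},
\]
and both statements follow.
\end{proof}

\begin{proposition}\label{P:open}
Let $A_1,\ldots,A_n,C\in\Sym$, and suppose that $\Tr(CQ)>0$ for every nonzero $Q\in\cN\cap\ker\{A_i\}_{i=1}^n$. Then the same holds after any sufficiently small perturbation of $A_1,\ldots,A_n,C$.
\end{proposition}

\begin{proof}
Otherwise there are perturbations tending to zero, each with a counterexample $Q\in\cN$ of norm one. A limit point of these matrices contradicts the hypothesis.
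\end{proof}

\section{PhaseLift by Hyperplanes}

We begin with the lower bound. It comes from a statement about $2d-2$ vectors and one arbitrary quadratic form.

\begin{theorem}\label{T:lower}
Let $\phi_1,\ldots,\phi_{2d-2}\in\RR^d$ and $C\in\Sym$. There is a nonzero $Q\in\cN$ of rank at most three such that $\Tr(CQ)=0$ and $\langle Q\phi_i,\phi_i\rangle=0$ for all $i$.
\end{theorem}

\begin{proof}
Full spark families are dense, and the matrices in $\cN$ of norm one and rank at most three form a compact set. So we may assume that $\{\phi_i\}$ is full spark. A nonzero vector is then orthogonal to at most $d-1$ of the $\phi_i$. Write
\[
x(i)=\langle x,\phi_i\rangle,\qquad J=\{d+1,\ldots,2d-2\},\qquad w(x)=\prod_{j\in J}x(j).
\]
For $r=1,2,3$, define vectors $a_r$ and $c_r$ by
\[
a_r(i)=\delta_{ri}\quad(1\le i\le d),\qquad
\langle c_r,v\rangle=\det(\phi_{d+1},\ldots,\phi_{2d-2},\phi_r,v).
\]
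Since $a_r$ is already orthogonal to $d-1$ of the vectors, $a_r(j)\ne0$ for all $j\in J$. Among the three real numbers
\[
h_r=w(a_r)\langle Ca_r,c_r\rangle,\qquad r=1,2,3,
\]
there are two, say $h_r$ and $h_s$ with $r\ne s$, such that $h_rh_s\ge0$. Fix this pair and put
\[
\Delta=c_r(s)=-c_s(r)\ne0.
\]

For $0\le t\le1$ let $y_t=(1-t)a_r+ta_s$. The $d$ vectors indexed by $J\cup\{r,s\}$ form a basis, so we can define $b_t\in\RR^d$ by
\[
b_t(r)=b_t(s)=0,\qquad
b_t(j)=a_r(j)a_s(j)\prod_{m\in J\setminus\{j\}}y_t(m)\quad(j\in J).
\]
Set
\[
Q_t=y_t\odot b_t-w(y_t)\,a_r\odot a_s.
\]
This matrix depends continuously on $t$. Its range lies in $\spn\{a_r,a_s,b_t\}$, so its rank is at most three. Moreover,
\[
\langle Q_t\phi_i,\phi_i\rangle=y_t(i)b_t(i)-w(y_t)a_r(i)a_s(i)=0\quad\mbox{for all }i.
\]
Indeed, both terms vanish when $i\le d$, and they cancel when $i\in J$.

Next we compute the endpoints. We have $Q_0=a_r\odot u$, where $u=b_0-w(a_r)a_s$. Now $u(i)=0$ for $i\in J\cup\{r\}$ and $u(s)=-w(a_r)$, so $u=-w(a_r)c_r/\Delta$. Exchanging $r$ and $s$ changes the sign of $\Delta$. Therefore
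\begin{equation}\label{E:ends}
Q_0=-\frac{w(a_r)}{\Delta}\,a_r\odot c_r,\qquad
Q_1=\frac{w(a_s)}{\Delta}\,a_s\odot c_s.
\end{equation}

We claim that each $Q_t$ is nonzero and is semidefinite on $y_t^\perp$. For $t=0,1$ this follows from \eqref{E:ends}. For $0<t<1$ and $v\perp y_t$ we have
\[
\langle Q_tv,v\rangle=w(y_t)\,\frac{t}{1-t}\,\langle a_s,v\rangle^2.
\]
This form is semidefinite. If $w(y_t)\ne0$ it is nonzero, since $a_s$ is not a multiple of $y_t$. If $w(y_t)=0$, then $y_t(j)=0$ for exactly one $j\in J$, because $y_t$ is orthogonal to $d-2$ of the first $d$ vectors. For that $j$ we have $b_t(j)\ne0$, and so $Q_t=y_t\odot b_t\ne0$. This proves the claim. In particular, one of $\pm Q_t$ lies in $\cN$.

Finally, \eqref{E:ends} gives $\Tr(CQ_0)\Tr(CQ_1)=-h_rh_s/\Delta^2\le0$. Hence $\Tr(CQ_t)=0$ for some $t\in[0,1]$, and one of $\pm Q_t$ is the required matrix.
\end{proof}

\begin{corollary}\label{C:lower}
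Let $P_1,\ldots,P_n$ be orthogonal projections on $\RR^d$, each of rank $1$ or $d-1$, with $n\le2d-2$. There are $x\in\RR^d$ and $X\in F(x)$ of rank at most two such that $X\ne xx^T$ and $\Tr X=\|x\|^2$. In particular, the family fails PhaseLift retrieval.
\end{corollary}

\begin{proof}
Each $P_i$ is $\phi_i\phi_i^T$ or $I-\phi_i\phi_i^T$ for a unit vector $\phi_i$. Add vectors if necessary, and apply Theorem \ref{T:lower} with $C=I$. The resulting $Q$ satisfies $\Tr(P_iQ)=0$ for all $i$. It is nonzero and has trace zero, so it has one negative eigenvalue and at most two positive ones. Write $Q=X-xx^T$ using its positive and negative parts.
\end{proof}

Thus PhaseLift fails for the six hyperplanes in $\RR^4$ found in \cite{Hyp}, and for any other six. In view of Theorem \ref{T:hyp}, it is natural to look for $2d-1$ good hyperplanes among those of scalable frames. This cannot work.

\begin{corollary}\label{C:vectors}
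A family $\Phi$ of $2d-1$ nonzero vectors in $\RR^d$ is never strictly complete. If it is scalable, then both $\Phi$ and $\Phi^\perp$ fail PhaseLift retrieval.
\end{corollary}

\begin{proof}
Theorem \ref{T:lower} with $C=\phi_{2d-1}\phi_{2d-1}^T$ gives a nonzero $Q\in\cN\cap\ker\Phi$. If $\Phi$ is scalable, then $\Tr Q=0$, and so $Q\in\ker\Phi^\perp$ as well. Now apply Proposition \ref{P:kernel}.
\end{proof}

Our plan is to start from a harmonic frame and deform it so that all the nonzero matrices in $\cN\cap\ker\Phi$ acquire traces of the same sign. One sign will suit the vectors, and the opposite sign will suit their hyperplanes.

Let $\Lambda=\{-(d-1),-(d-3),\ldots,d-1\}$ and $\ii=\sqrt{-1}$. We identify $\RR^d$ with the space of real trigonometric polynomials
\[
p(t)=\sum_{l\in\Lambda}p_le^{\ii lt},\quad p_{-l}=\overline{p_l},\qquad
\langle p,q\rangle=\frac1{2\pi}\int_0^{2\pi}p(t)q(t)\,dt.
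\]
The vector $e_\theta(t)=\sum_{l\in\Lambda}e^{\ii l(t-\theta)}$ satisfies $\langle p,e_\theta\rangle=p(\theta)$. For $Q\in\Sym$ put
\[
\widehat Q(\theta)=\langle Qe_\theta,e_\theta\rangle.
\]
If $Q=pp^T$, then $\widehat Q=p^2$. By linearity, $\widehat Q$ is always a trigonometric polynomial of degree at most $d-1$ in $2\theta$, and its mean is $\Tr Q$. It is therefore determined by its values at any $2d-1$ distinct points of $[0,\pi)$.

Let $H\in\Sym$ be the operator which multiplies $p_l$ by $\cosh(l/d)$, and let $\sigma=1/(2d)$. Since $|p_l|=|p_{-l}|$, Parseval's identity gives
\begin{equation}\label{E:H}
\langle Hp,p\rangle=\frac1{2\pi}\int_0^{2\pi}|p(t+\ii\sigma)|^2\,dt.
\end{equation}
The equality case below uses reflection in two lines. Similar arguments with two circles or two lines appear in \cite{BH,J}.

\begin{proposition}\label{P:key}
Let $Q\in\cN$, and suppose that $\widehat Q$ is a constant $c$. Then $\Tr(HQ)\ge-|c|$. If $c=0$ and $Q\ne0$, then $\Tr(HQ)>0$.
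\end{proposition}

\begin{proof}
Write $Q=\sum_jq_jq_j^T-pp^T$. The identity $\sum_jq_j(z)^2-p(z)^2=c$ holds for real $z$, and hence for all complex $z$. Thus
\begin{equation}\label{E:triangle}
\sum_j|q_j(z)|^2-|p(z)|^2\ge-|c|.
\end{equation}
By \eqref{E:H}, the mean of the left side along $\RR+\ii\sigma$ is $\Tr(HQ)$. This proves the first statement.

Suppose that $c=0$ and $\Tr(HQ)=0$. We must show that $Q=0$. If $p=0$, then $\sum_jq_j^2=0$ on $\RR$ and we are done. Otherwise put $f_j=q_j/p$. Equality holds in \eqref{E:triangle} on $\RR+\ii\sigma$, so on this line, away from the zeros of $p$,
\[
2\sum_j(\operatorname{Im}f_j)^2=\sum_j|f_j|^2-\operatorname{Re}\sum_jf_j^2=1-1=0.
\]
Hence the meromorphic function $f_j$ is real on both $\RR$ and $\RR+\ii\sigma$, apart from poles. Reflecting in these two lines gives $f_j(z+2\ii\sigma)=f_j(z)$. But $f_j(z)=g_j(e^{\ii z})$ for a rational function $g_j$, and so $g_j(e^{-2\sigma}\zeta)=g_j(\zeta)$. Thus $g_j$ takes some value infinitely often, and it is constant. We conclude that $q_j=\gamma_jp$ with $\gamma_j\in\RR$ and $\sum_j\gamma_j^2=1$, which means that $Q=0$.
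\end{proof}

We can now write down the frames.

\begin{example}\label{X:main}
Let $\theta_1,\ldots,\theta_{2d-1}$ be distinct points of $[0,\pi)$, and put
\[
G_\pm=I\pm\tfrac14H,\qquad \Phi_\pm=\{G_\pm^{-1/2}e_{\theta_i}\}_{i=1}^{2d-1}.
\]
Then:
\begin{enumerate}
\item The vectors $\Phi_+$ do PhaseLift retrieval.
\item The hyperplanes $\Phi_-^\perp$ do PhaseLift retrieval, but the vectors $\Phi_-$ do not.
\item If $d$ is even, the hyperplanes $\Phi_+^\perp$ are strictly complete.
\end{enumerate}
\end{example}

\begin{proof}
Since $\cosh1<2$, the eigenvalues of $G_\pm$ lie in $(\frac12,\frac32)$. Fix a sign, write $G=G_\pm$ and $\phi_i=G^{-1/2}e_{\theta_i}$, and for $Q\in\Sym$ let $Q'=G^{-1/2}QG^{-1/2}$. The matrices $Q$ and $Q'$ have the same signature, and
\begin{equation}\label{E:transfer}
\langle Q\phi_i,\phi_i\rangle=\widehat{Q'}(\theta_i),\qquad
\Tr Q=\Tr Q'\pm\tfrac14\Tr(HQ').
\end{equation}
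If $Q\in\ker\Phi_\pm$, then $\widehat{Q'}$ vanishes identically, and so $\Tr Q'=0$. Proposition \ref{P:key} now gives
\begin{equation}\label{E:sign}
\pm\Tr Q>0\quad\mbox{for every nonzero }Q\in\cN\cap\ker\Phi_\pm.
\end{equation}
This proves (1). Such matrices $Q$ exist by Corollary \ref{C:vectors}, so it also shows that $\Phi_-$ fails PhaseLift retrieval.

Now let $D\in\cN\cap\ker\Phi_\pm^\perp$ be nonzero, and put $\tau=\Tr D$. Then $\langle D\phi_i,\phi_i\rangle=\tau\|\phi_i\|^2$ for all $i$. Therefore
\[
Q:=D-\tau I\in\ker\Phi_\pm,\qquad \Tr Q=(1-d)\tau.
\]
Note that $Q\ne0$, since otherwise $\tau=0$ and then $D=0$.

For (2), take the minus sign. If $\tau\le0$, then $Q\in\cN$ and $\Tr Q\ge0$, contrary to \eqref{E:sign}. So $\tau>0$, as Proposition \ref{P:kernel} requires.

For (3), take the plus sign and let $d$ be even. We will exclude every value of $\tau$. If $\tau=0$, then $Q=D$ contradicts \eqref{E:sign}.

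If $\tau<0$, then $Q$ has at least $d-1$ positive eigenvalues, so $Q'$ is positive definite on some hyperplane $p^\perp$. All the frequencies in $\Lambda$ are odd, so $p(t+\pi)=-p(t)$ and $p$ has a real zero $\theta$. Then $e_\theta\in p^\perp$ and $\widehat{Q'}(\theta)>0$. This is impossible, since $\widehat{Q'}$ vanishes identically.

Finally, suppose that $\tau>0$. All the $\phi_i$ have the same squared norm,
\[
N=\sum_{l\in\Lambda}\left(1+\tfrac14\cosh(l/d)\right)^{-1}>\frac{2d}3.
\]
Hence $\widehat{D'}$ is the constant $\tau N$. By \eqref{E:transfer} and Proposition \ref{P:key},
\[
\tau=\tau N+\tfrac14\Tr(HD')\ge\tfrac34\tau N>\tfrac d2\,\tau>\tau,
\]
a contradiction. Thus $\cN\cap\ker\Phi_+^\perp=\{0\}$.
\end{proof}

Corollary \ref{C:lower} and Example \ref{X:main} together answer Problem \ref{P:main}.

\begin{theorem}\label{T:main}
For every $d\ge3$, the least number of hyperplanes which do PhaseLift retrieval in $\RR^d$ is $2d-1$. The least number of vectors is also $2d-1$.
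\end{theorem}

\section{Subspaces of Prescribed Dimensions}

In this section we extend the upper bound to subspaces of arbitrary dimensions. We will start with a linear relation among projections and then rotate the projections slightly. The error in the relation, divided by the size of the rotation, acts as a new quadratic form. This device is familiar from the study of border rank; see for instance \cite{S}.

Call a family in $\Sym$ {\bf irreducible} if the only symmetric matrices commuting with all its members are the multiples of $I$. The first proposition says which forms can be produced. For rank one projections, compare the description of the regular points of the frame operator in \cite{DS}.

\begin{proposition}\label{P:rotate}
Let $P_1,\ldots,P_n$ be orthogonal projections and let $c_1,\ldots,c_n\in\RR$. Suppose that $\{P_i:c_i\ne0\}$ is irreducible. For every $Z\in\Sym$ of trace zero there are orthogonal projections $P_i(\varepsilon)$, of the same ranks as the $P_i$, such that as $\varepsilon\to0$,
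\[
P_i(\varepsilon)\to P_i,\qquad
\sum_ic_iP_i(\varepsilon)=\sum_ic_iP_i-\varepsilon Z+O(\varepsilon^2).
\]
\end{proposition}

\begin{proof}
Consider the linear map $(B_i)_{i=1}^n\mapsto\sum_ic_i(B_iP_i-P_iB_i)$ from tuples of skew-symmetric matrices to $\Sym$. If $Y\in\Sym$ is orthogonal to its range, then $c_i\Tr(B(P_iY-YP_i))=0$ for every $i$ and every skew-symmetric $B$. Since $P_iY-YP_i$ is itself skew-symmetric, $Y$ commutes with $P_i$ whenever $c_i\ne0$. So $Y$ is a multiple of $I$, and the range contains every symmetric matrix of trace zero. Choose $(B_i)$ with image $-Z$, and take $P_i(\varepsilon)=e^{\varepsilon B_i}P_ie^{-\varepsilon B_i}$.
\end{proof}

We return to the trigonometric model. Let $E(\theta)=\frac1de_\theta e_\theta^T$, the projection onto the line through $e_\theta$, and let
\[
\cT=\spn\{E(\theta):\theta\in\RR\}\subset\Sym.
\]
On the complexification of $\RR^d$, let $U$ be the shift which sends $e^{\ii lt}$ to $e^{\ii(l+2)t}$ for $l<d-1$ and sends $e^{\ii(d-1)t}$ to zero. Then
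\begin{equation}\label{E:shift}
d\,E(\theta)=I+\sum_{j=1}^{d-1}\left(e^{-2\ii j\theta}U^j+e^{2\ii j\theta}(U^*)^j\right).
\end{equation}
In particular, $I\in\cT$ and $\dim\cT=2d-1$.

Since $\langle e_\theta,e_t\rangle=\sin(d(t-\theta))/\sin(t-\theta)$, the $d$ projections $E(\theta+j\pi/d)$, $0\le j<d$, are mutually orthogonal. So for $1\le k\le d-1$,
\[
R_k(\theta)=\sum_{j=0}^{k-1}E(\theta+j\pi/d)
\]
is a projection of rank $k$ in $\cT$. We record three facts.
\begin{enumerate}
\item[(a)] The mean of $R_k(\theta)$ is $\frac kdI$, by \eqref{E:shift}.
\item[(b)] The family $\{R_k(\theta)\}_{\theta\in\RR}$ is irreducible. Indeed, $\sum_{j<k}e^{2\pi\ii j/d}\ne0$, so nonzero multiples of $U$ and $U^*$ occur among the Fourier coefficients of $R_k$. Only scalars commute with both $U$ and $U^*$.
\item[(c)] The projections of rank $k$ in $\cT$ span $\cT$. Indeed, the indicator vectors of the $k$-element subsets of a $d$-element set span $\RR^d$. So $E(\theta)$ is a linear combination of sums of $k$ distinct projections $E(\theta+j\pi/d)$.
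\end{enumerate}

\begin{proposition}\label{P:basis}
Let $n=2d-1$ and $1\le k_1,\ldots,k_n\le d-1$. There is a basis $P_1,\ldots,P_n$ of $\cT$, with $P_i$ a projection of rank $k_i$, such that in the expansion $I=\sum_ic_iP_i$ the family $\{P_i:c_i\ne0\}$ is irreducible.
\end{proposition}

\begin{proof}
Consider the family $I,R_{k_1}(\theta_1),\ldots,R_{k_n}(\theta_n)$. By analyticity, the dimension of the span of any given subfamily takes its largest value on a dense open set of $(\theta_i)\in\RR^n$. Fix a point at which all these dimensions are largest, and write $V_i=R_{k_i}(\theta_i)$.

We first check that $I\in\spn\{V_i\}_{i=1}^n$. If the $V_i$ are independent, they span $\cT$, which contains $I$. Otherwise $V_m\in\spn\{V_i\}_{i<m}$ for some $m$. By maximality, this span then contains $R_{k_m}(t)$ for every $t$, and by (a) it contains $I$.

Let $M$ be a minimal set of indices such that $I$ lies in $L=\spn\{V_i\}_{i\in M}$. Then $\{V_i\}_{i\in M}$ is independent, and $I=\sum_{i\in M}c_iV_i$ with every $c_i\ne0$. Fix $j\in M$, and replace $V_j$ by $R_{k_j}(t)$ with $t$ near $\theta_j$. The family indexed by $M$ stays independent. By maximality, adjoining $I$ cannot raise the dimension of its span above $|M|$, so $I$ stays in its span. By continuity, the coefficient of $R_{k_j}(t)$ in the expansion of $I$ stays nonzero. Solving for $R_{k_j}(t)$, we find that it lies in $L$ for all $t$ near $\theta_j$, and hence for all $t$ by analyticity. By (b), the family $\{V_i\}_{i\in M}$ is irreducible.

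Put $P_i=V_i$ for $i\in M$. By (c), we can choose the remaining $P_i\in\cT$ one at a time, each of rank $k_i$ and outside the span of those already chosen.
\end{proof}

The main result of this section strengthens the theorem of \cite{CCPW} mentioned in the introduction.

\begin{theorem}\label{T:dims}
Let $k_1,\ldots,k_{2d}$ be integers with $1\le k_i\le d-1$.
\begin{enumerate}
\item There are subspaces $\{W_i\}_{i=1}^{2d-1}$ of $\RR^d$, with $\dim W_i=k_i$, which do PhaseLift retrieval.
\item There are subspaces $\{W_i\}_{i=1}^{2d}$ of $\RR^d$, with $\dim W_i=k_i$, which are strictly complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P_i$ and $c_i$, $1\le i\le2d-1$, from Proposition \ref{P:basis}. Expand
\[
R_{k_{2d}}(t)=\sum_i\gamma_i(t)P_i.
\]
By (a), the trigonometric polynomial $\gamma_i$ has mean $k_{2d}c_i/d$. So there is a $t_0$ such that $\gamma_i(t_0)\ne0$ whenever $c_i\ne0$.

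For (1) let $C=I$, and for (2) let $C=R_{k_{2d}}(t_0)$. In both cases $C=\sum_i\beta_iP_i$, where $\{P_i:\beta_i\ne0\}$ is irreducible. Let
\[
Z=H-\frac{\Tr H}{d}\,I.
\]
Since the $P_i$ span $\cT$, every $Q\in\ker\{P_i\}$ has $\widehat Q=0$ and $\Tr Q=0$. Proposition \ref{P:key} therefore shows that $\Tr(ZQ)>0$ for every nonzero $Q\in\cN\cap\ker\{P_i\}$.

By Proposition \ref{P:rotate}, there are projections $P_i(\varepsilon)\to P_i$ of ranks $k_i$ such that
\[
Z_\varepsilon:=\frac1\varepsilon\Big(C-\sum_i\beta_iP_i(\varepsilon)\Big)\longrightarrow Z.
\]
For small $\varepsilon>0$, Proposition \ref{P:open} gives
\[
\Tr(CQ)=\varepsilon\Tr(Z_\varepsilon Q)>0\quad
\mbox{for every nonzero }Q\in\cN\cap\ker\{P_i(\varepsilon)\}.
\]
Let $W_i$ be the range of $P_i(\varepsilon)$ for $i\le2d-1$, and in case (2) let $W_{2d}$ be the range of $C$. Both statements now follow from Proposition \ref{P:kernel}.
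\end{proof}

\begin{corollary}\label{C:strict}
Let $d\ge3$.
\begin{enumerate}
\item The least size of a strictly complete family of vectors in $\RR^d$ is $2d$.
\item The least size of a strictly complete family of hyperplanes in $\RR^d$ is $2d-1$ or $2d$. It is $2d-1$ if $d$ is even, and $2d$ if $d=2^k+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Everything except the last assertion follows from Corollaries \ref{C:lower} and \ref{C:vectors}, Example \ref{X:main}(3) and Theorem \ref{T:dims}(2).

Let $d=2^k+1$, and suppose that $\cA$ is strictly complete and has at most $2d-1$ members. Since $I\in\cN$, we have $I\notin\ker\cA$. So the matrices of trace zero in $\spn\cA$ form a space of dimension at most $2d-2$, whose orthogonal complement is $\ker\cA+\RR I$. By Theorem \ref{T:WX}, there are $x\ne\pm y$ and $t\in\RR$ such that
\[
Q=xx^T-yy^T+tI\in\ker\cA.
\]
Replacing $Q$ by $-Q$ and exchanging $x$ and $y$ if necessary, we may assume that $t\ge0$. Then $Q\in\cN$, and so $Q=0$. Since $xx^T-yy^T$ has rank less than $d$, we get $t=0$ and $x=\pm y$, a contradiction.
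\end{proof}

\begin{remark}
We do not know which of the two values occurs in (2) when $d$ is odd and $d-1$ is not a power of two. The first such case is $d=7$.
\end{remark}

\section{An Example in $\RR^4$}

Our last result shows that the lower bound $2d-1$ in Theorem \ref{T:main} depends on the subspaces being lines or hyperplanes. Six planes in $\RR^4$ can do phase retrieval \cite{XU}, and so can six hyperplanes \cite{Hyp}. PhaseLift separates these two cases.

\begin{theorem}
There are six planes in $\RR^4$ which do PhaseLift retrieval. With $e_1,\ldots,e_4$ denoting the standard basis, one may take
\begin{gather*}
\spn\{e_1,\ e_2\pm e_4\},\qquad \spn\{e_2,\ e_1\pm e_3\},\\
\spn\{e_1+e_2,\ e_1-e_2\pm(e_3-e_4)\}.
\end{gather*}
\end{theorem}

\begin{proof}
Write $\RR^4=\RR^2\oplus\RR^2$. Each plane has an orthonormal basis $(u,0)$, $(v,\pm v)/\sqrt2$, where $u,v$ is an orthonormal basis of $\RR^2$. Three pairwise independent vectors $v$ occur, each with both signs. Let
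\[
Q=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}
\]
be a nonzero element of the kernel of this family, and put $\alpha=\Tr A$. Since $u^TAu=\alpha-v^TAv$, the six equations read
\[
\alpha+\tfrac12v^T(C-A)v\pm v^TBv=0.
\]
A quadratic form on $\RR^2$ which vanishes on three distinct lines is zero. Hence $B$ is skew-symmetric and $C=A-2\alpha I$. In particular, $\Tr Q=-2\alpha$.

Applying the same rotation to both copies of $\RR^2$ does not change $B$. So, in order to compute the eigenvalues of $Q$, we may assume that
\[
A=\begin{pmatrix}\frac\alpha2+\rho&0\\0&\frac\alpha2-\rho\end{pmatrix},\qquad
B=\begin{pmatrix}0&\beta\\-\beta&0\end{pmatrix}.
\]
Then $Q$ splits into two blocks, on the coordinates $\{1,4\}$ and $\{2,3\}$, and its eigenvalues are
\[
-\frac\alpha2\pm\sqrt{(\alpha+\rho)^2+\beta^2},\qquad
-\frac\alpha2\pm\sqrt{(\alpha-\rho)^2+\beta^2}.
\]
Suppose that $\Tr Q\le0$, that is, $\alpha\ge0$. Since $\alpha,\rho,\beta$ are not all zero, both eigenvalues with the minus sign are negative, and so $Q\notin\cN$. Proposition \ref{P:kernel} completes the proof.
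\end{proof}

\end{document}
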